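# A robust data stream summary: count-min accuracy on adaptive non-negative streams in nearly the same space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The count-min sketch of Cormode and Muthukrishnan estimates every entry of a non-negative vector $\boldsymbol a$ of dimension $n$, under insertions and deletions, to within $\varepsilon\|\boldsymbol a\|_1$. It uses $O(\varepsilon^{-1}\log n)$ words, provided that the stream does not depend on earlier answers. We give a summary that attains the same accuracy, with high probability, against an adaptive adversary. When $\|\boldsymbol a\|_1$, the number of queries and the inverse failure probability are polynomial in $n$, it uses $O(\varepsilon^{-1}\log n\,(\log\log n)^2)$ words, stored randomness included. The earlier bounds known to us for this setting are at least quadratic in $1/\varepsilon$.

## 1. Introduction

Let $\boldsymbol a$ be a vector of $n$ non-negative integers that starts at zero and changes through a stream of insertions and deletions. The main theorem of Cormode and Muthukrishnan [5, Theorem 1] says that a count-min (CM) sketch of $O(\varepsilon^{-1}\log(1/\delta))$ words yields an estimate with

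$$a_i\le \hat a_i\le a_i+\varepsilon\|\boldsymbol a\|_1. \tag{1}$$

The first inequality always holds, and the second holds with probability $1-\delta$. By a union bound, $O(\varepsilon^{-1}\log(nT/\delta))$ words give (1) for all entries at $T$ moments.

That theorem assumes the stream is independent of the hash functions. The assumption fails once answers influence later updates, and attacks that exploit this are known [3,4]. The available remedies are expensive.

- Deterministic sketches use $O(\varepsilon^{-2}\min\{\log n,(\log n/\log(1/\varepsilon))^2\})$ words [13]. For them the factor $\varepsilon^{-2}$ is necessary, even on non-negative vectors [7,12].
- Methods based on differential privacy pay a factor of about $\sqrt T$ for $T$ adaptive queries [4,9].
- Gribelyuk et al. [8] avoid any polynomial dependence on $T$, and find $L_2$ heavy hitters in $\mathrm{poly}(1/\varepsilon,\log n)$ space. The polynomial is at least quadratic in $1/\varepsilon$.

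We show that the assumption can be dropped at little cost in space. Suppose $\|\boldsymbol a\|_1\le M$ throughout, and put $L=\lceil\log(nMT/\delta)\rceil$. Our summary (Theorem 3) has these properties:

1. It uses $O(\varepsilon^{-1}L\min\{\log(L/\varepsilon),\log^2L\})$ words.
2. With probability $1-\delta$, it satisfies (1) for every entry at each of $T$ adaptive queries.
3. It allows any number of updates and a computationally unbounded adversary.
4. It needs no random oracle.

When $M$, $T$ and $1/\delta$ are polynomial in $n$, the overhead over the CM sketch is $O((\log\log n)^2)$. Little more can be gained. For polynomially large entries and, say, $\varepsilon\ge n^{-1/2}$, finding the heavy hitters of even one fixed non-negative stream takes $\Omega(\varepsilon^{-1}\log^2 n)$ bits [10].

The result comes with some qualifications.

- Both inequalities in (1) now hold with probability $1-\delta$. The first is no longer certain.
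- The summary is not a linear sketch, and it relies on non-negativity.
- We optimize asymptotic space only. The constants are large, and in the construction with overhead $\log^2L$ an update takes time proportional to the size of the summary.

Section 2 fixes the model. Section 3 describes the parts shared by our two constructions, and Section 4 gives the constructions and their analysis. Applications follow in Section 5, a comparison with earlier techniques in Section 6, and conclusions in Section 7.

## 2. Preliminaries

An update $(i,c)$ adds the integer $c$ to $a_i$. At all times $\boldsymbol a\ge0$ and $\|\boldsymbol a\|_1\le M$. A *query* returns a concise description of a whole vector $\hat{\boldsymbol a}$, and so answers all point queries at once. The *adversary* chooses each operation after seeing all earlier answers, but does not see the summary's memory. It makes at most $T$ queries. The bounds $M$ and $T$ are known, $n\ge16$, and $0<\varepsilon,\delta<1$.

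A word has $O(\log(nM))$ bits. Fresh random bits may be drawn at any time, and those that are kept count as space. Logarithms are binary. If $L/\varepsilon>n$ we store $\boldsymbol a$ itself, so assume $L/\varepsilon\le n$.

Each construction picks an integer $g$ with $\log L\le g\le L$; in particular $g\ge2$. Let $P=2^{J-1}$ be the least power of two with $gP\ge L$. Then
$$L\le gP<2L,\qquad J=O(\log L).$$
Let $\alpha$ be the largest power of two not exceeding $\varepsilon/(28J)$, and let $s=3/\alpha$.

One counter maintains $\|\boldsymbol a\|_1$. Queries made while $\boldsymbol a=0$ are answered exactly and otherwise ignored. Number the others $t=1,2,\dots$, and write $\boldsymbol a(t)$ for the vector at query $t$. The *scale* $N_t$ is the least power of two that is at least $\|\boldsymbol a(t)\|_1$. There are at most $L$ possible scales. The start of the stream counts as query $0$, with $N_0=0$. At query $t$ put
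$$\sigma_t=\alpha N_t,\qquad \eta_j=(3J+4j)\sigma_t\quad(0\le j\le J).$$
Then $\eta_J\le\varepsilon\|\boldsymbol a(t)\|_1/2$. It therefore suffices to find values $v(i)$ within $\eta_J$ of $a_i(t)$ and to return $\hat a_i=v(i)+\eta_J$.

## 3. The summary

### 3.1. Data structure

The summary consists of a filter, $O(L)$ components, and trackers.

The *filter* is a CM table with $4L$ independent rows of width $2/\alpha$, each using an $s$-wise independent hash function. The set $C_t$ of *candidates* consists of the items all of whose counters exceed $\alpha\|\boldsymbol a(t)\|_1$. We put $C_0=\emptyset$. By non-negativity,

$$i\notin C_t\ \Longrightarrow\ a_i(t)\le\sigma_t, \tag{2}$$

so we may take $v(i)=0$ outside $C_t$. The next lemma is due to Li, Nakos and Woodruff [12].

**Lemma 1.** *With probability at least $1-2^{-3L}$, every non-negative vector has fewer than $s$ candidates.*

**Proof.** Let $k=1/\alpha$. Fewer than $k$ counters in a row exceed the threshold. A fixed set of $3k$ items falls into some $k$ of a row's $2k$ counters with probability at most $2^{2k}2^{-3k}$. Hence some such set does so in every row with probability at most $n^{3k}2^{-4kL}\le2^{-kL}$. □

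From now on the filter is fixed and has this property.

A *component* is a collection of counters, each summing the updates to a set of items. It is created with fresh randomness and zero counters just after some query $u$, its *birth*. It is *valid* at query $t$ if $N_u\le N_t$. Only valid components will be consulted.

While a component born at $u$ exists, we keep $N_u$, $C_u$, and a *tracker* for each $i\in C_u$. The tracker starts at the value $v(i)$ computed at query $u$ and receives all later updates to $i$, so its error never changes.

A candidate at query $t$ is *old* if it lies in a retained set $C_u$ with $N_u\le N_t$, and *new* otherwise. For an old candidate, $v(i)$ is the value of such a tracker. If new candidates always receive estimates within $\eta_J$, then by induction so do old ones, since $\sigma_u\le\sigma_t$. It remains to estimate the new candidates. Each of them lies outside $C_u$ for the birth $u$ of every valid component, so the following lemma applies.

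**Lemma 2.** *Let $u<t$, $N_u\le N_t$ and $i\notin C_u$. Define the noise of a set $S\ni i$ as $\sum_{k\in S\setminus\{i\}}|a_k(t)-a_k(u)|$. A counter for $S$ born at $u$ differs from $a_i(t)$ by at most $\sigma_t$ plus the noise. If the vectors are fixed and $S$ contains each $k\ne i$ with probability $1/W$, then the noise exceeds $y\sigma_t$ with probability at most $2/(W\alpha y)$.*

**Proof.** Item $i$ contributes $a_i(t)-a_i(u)$ to the counter, and $0\le a_i(u)\le\sigma_t$ by (2). The expected noise is at most $\|\boldsymbol a(t)-\boldsymbol a(u)\|_1/W\le2N_t/W$. Apply Markov's inequality. □

The filter and the trackers take $O(Ls)=O(\varepsilon^{-1}L\log L)$ words.

### 3.2. Update procedure

On update $(i,c)$, add $c$ to the counter for $\|\boldsymbol a\|_1$, to every counter whose set contains $i$, and to every tracker of $i$. Components are replaced only after queries.

### 3.3. Replacement schedule

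Some components are attached to *positions* $1,2,\dots$. Position $p$ has a birth $b_p$ and a load $\lambda_p$, both initially $0$. Let $R=2^{g+1}$. The *height* $H(t)$ of query $t$ is the least $p$ with
$$N_{b_p}\le N_t\quad\text{and}\quad\lambda_p<RN_t.$$
We say that position $H(t)$ *serves* $t$. After the query, $N_t$ is added to its load. Every position $p<H(t)$ is then *reset*, meaning that $b_p\leftarrow t$ and $\lambda_p\leftarrow0$.

**Lemma 3.** *For every sequence of at most $T$ queries:*

*(a) $H(t)\le P$;*

*(b) at query $t$, $N_{b_p}\le N_t$ for all $p\ge H(t)$;*

*(c) between resets a position serves at most $RL$ queries, and if it serves $t$ and then $t'$, we have $N_{t'}>N_t/R$.*

**Proof.** (a) Let $\Phi_p$ be the sum of $N_t$ over all queries of height $p$. A query $t$ of height $p+1$ was refused by position $p$ for one of two reasons.

The first is $\lambda_p\ge RN_t$. This load is erased after $t$, so such queries contribute at most $\Phi_p/R$ to $\Phi_{p+1}$.

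The second is $N_{b_p}\ge2N_t$. Here $b_p$ is the latest earlier query of height above $p$. Its height is exactly $p+1$, since otherwise $b_{p+1}=b_p$ and position $p+1$ would also refuse. Different queries $t$ give different $b_p$, because $t$ resets $p$. So such queries contribute at most $\Phi_{p+1}/2$.

Hence $\Phi_{p+1}\le2^{-g}\Phi_p$. Since $\Phi_1\le2MT<2^{gP}$, we get $\Phi_p<1$ for every $p>P$.

(b) Either $b_p=b_{p+1}$, or position $p+1$ served query $b_p$ and has not been reset since. In both cases $N_{b_{p+1}}\le N_{b_p}$. The claim holds for $p=H(t)$ by definition, and so for all larger $p$.

(c) After serving $R$ queries of one scale, a position refuses that scale. If it serves $t$ and then $t'$, its load at $t'$ is at least $N_t$ and less than $RN_{t'}$. □

## 4. Approximate query answering against an adaptive adversary

A simple solution is already at hand. Keep one CM table of depth $\Theta(L)$ per scale, and replace it after each query of that scale. Every table is then valid and is consulted only once. However, this multiplies the space by the number of scales.

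We instead keep *shallow* tables for the scales, and let larger and larger structures check what they propose. A check that stays silent reveals almost nothing, and the larger structures rarely have to intervene. Each of the $J$ levels of checking adds $4\sigma_t$ to the permitted error.

### 4.1. Checking all candidates together

Take $g=\lceil\log(L/\varepsilon)\rceil$. The components are CM tables with pairwise independent hashing and depth $\rho=256g+\lceil\log s\rceil=O(g)$. A table estimates an item by the median of its counters.

- Each scale has a *base table*, whose width is the least power of two that is at least $16/(J\alpha)$. It is replaced after every query of that scale.
- Each position $p\le4P$ has a *position table* of width $32/\alpha$. It is replaced whenever $p$ is reset.

*Estimation procedure*

At query $t$, group $0$ is the base table of scale $N_t$. Go up the positions from $H(t)$, skipping tables marked *spent*, and form consecutive groups $1,\dots,J$ of sizes $1,2,4,\dots,P$. Halt if there are too few tables. All these tables are valid, by Lemma 3(b).

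For each new candidate $i$, let $z_j(i)$ be the median of the estimates in group $j$. Put $v_0=z_0$. For $j=1,\dots,J$, group $j$ *alarms* if
$$|v_{j-1}(i)-z_j(i)|>\eta_{j-1}+2\sigma_t$$
for some new $i$. If it alarms, set $v_j=z_j$, and otherwise set $v_j=v_{j-1}$. The estimates are $v_J$. If some group alarmed and $j$ is the highest such group, mark all tables of groups $0,\dots,j$ as spent.

**Theorem 1.** *In the model of Section 2, this summary uses $O(\varepsilon^{-1}L\log(L/\varepsilon))$ words. With probability at least $1-\delta$, it satisfies (1) for all entries at all queries.*

**Proof.** The base tables take $O(Lg/\varepsilon)$ words, and the position tables take $O(Pg/\alpha)=O(LJ/\varepsilon)$. This gives the space bound.

*Faults.* A table is *faulty* at $t$ if its error on some new candidate exceeds $\eta_0$ (for a base table) or $2\sigma_t$ (for a position table). Suppose a valid table's hash functions are independent of the run so far. By Lemma 2, each row exceeds this error on a given candidate with probability at most $1/16$. So the table is faulty with probability at most
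$$s\,2^\rho16^{-\rho/2}\le f:=2^{-256g}.$$

A group is faulty if at least half its tables are. If group $j$ is not faulty, then $v_j$ has error at most $\eta_j$, whether or not it alarms. Consequently, an alarm of group $j$ implies that group $j-1$ or group $j$ is faulty.

Let $S_t$ be the set of tables marked spent at query $t$. If group $J$ is faulty, let $S_t$ instead consist of all the groups. A non-empty $S_t$ has $2^j$ tables for some $j\ge1$, and contains a faulty group of at least $2^{j-2}$ tables. So at least one eighth of its tables are faulty at $t$.

Call the run *lost* at the first query $t$ at which $\bigcup_{u\le t}S_u$ contains at least $P$ of the current position tables, counted before the resets. A faulty group $J$ causes a loss. Until a loss there are always enough unspent tables. It thus suffices to bound the probability of a loss.

*A tree of tables.* The parent of a table at position $p<4P$ is the table at position $p+1$ during its life. The parent of the base table used at query $t$ is the table then at position $H(t)$. Number the children of each node in order of appearance, where a base table appears when its query begins.

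By Lemma 3(c), a node has at most $2RL+1\le\Delta:=2^{4g}$ children. Each table thus has an address in the $\Delta$-ary tree, known before it is first consulted. The lexicographic order of the base tables is the order of their queries.

*Describing a loss.* At the moment of a loss, let $\Gamma$ be the path of current position tables. Consider the forest induced by $\bigcup_t S_t$, and let $U$ be the union of its connected components that meet $\Gamma$. Then $m:=|U|\ge P$.

The path from the base table in $S_t$ to the highest table in $S_t$ consists of $S_t$ and tables spent earlier. Hence $U$ is a disjoint union of sets $S_t$, one for each base table in $U$. The addresses in $U$ and the sizes of these sets determine the sets. Indeed, taking the base tables in order, $S_t$ consists of the first $|S_t|$ nodes not yet assigned on the path to the root.

Call these addresses and sizes a *description*. The set $U\cup\Gamma$ is a subtree that contains the root and has at most $5m$ nodes. Encoding a depth-first traversal shows that there are at most $(4\Delta)^{5m}$ such subtrees. There are at most $2^{5m}$ choices of $U$ within one, and at most $2^m$ lists of sizes. So there are at most $(2^{16}\Delta^5)^m$ descriptions of size $m$.

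*The probability of a description.* Fix a description and modify the algorithm: any group containing a table assigned to a later query is declared silent without being consulted. If the description is that of the true run, those groups really were silent, since an alarm would have spent the table. The two runs then coincide up to the loss.

In the modified run, nothing before query $t$ depends on the hash functions of the tables assigned to $t$. Given the past, these tables are faulty independently, each with probability at most $f$. At least one eighth of them are faulty with probability at most $(2f^{1/8})^{|S_t|}$. Multiplying over the queries in the description gives $(2f^{1/8})^m$.

A loss therefore has probability at most
$$\sum_{m\ge P}\left(2^{17}\,2^{20g}\,2^{-32g}\right)^m\le\sum_{m\ge P}2^{-3gm}\le2^{1-3L}.$$
Together with Lemma 1, the failure probability is below $2^{-L}\le\delta$. □

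An update changes $O(L\log(L/\varepsilon))$ counters. Our filter is slow, since it lists $C_t$ by scanning all items. Cheraghchi and Nakos [2, Theorem 3.5] give one with the same space and $O(1/\alpha)$ candidates, polylogarithmic update time, and listing time $\alpha^{-1}\mathrm{polylog}\,n$. It can be used instead.

### 4.2. Checking candidates one at a time

The factor $\log(1/\varepsilon)$ in Theorem 1 pays for a union bound over the candidates. To remove it, we let a few candidates fail at every query, and make an alarm consume only the counters of the item concerned.

Take $g=\lceil\log L\rceil$ and
$$\gamma=1/128,\qquad d_j=g2^j,\qquad\ell_j=96d_j\quad(0\le j\le J).$$
Thus $2L\le d_J<4L$. Let $w$ be the least power of two with $\gamma w\ge\max\{s,8d_J\}$.

Fix a pairwise independent family $\Omega$ of functions from $\{1,\dots,n\}$ to $\{1,\dots,w\}$, each described by $O(1)$ words. A member of $\Omega$ is a *cell*, and it *contains* the items that it maps to $1$. A *pool* of density $\ell$ consists of a Poisson number, with mean $w\ell$, of independent uniform cells. Each has a counter for the items it contains.

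The numbers of pool cells in disjoint regions $D\subseteq\Omega$ are independent Poisson variables with means $\mu(D)=w\ell|D|/|\Omega|$. The cells containing a given item have measure $\ell$, and those containing two given items have measure $\ell/w$. We use the identities

$$\mathsf E\,2^B=e^{m},\qquad \mathsf E\,2^{-B}=e^{-m/2}\qquad\text{for $B$ Poisson with mean $m$.} \tag{3}$$

For a given pool and query, a cell containing $i$ is *noisy* for $i$ if its noise exceeds $\sigma_t$, and *quiet* otherwise. By Lemma 2 the noisy cells have measure at most $\gamma\ell$, and the counter of a quiet cell is within $2\sigma_t$ of $a_i(t)$.

The components are *checkers*. A checker of level $j$ has two independent pools of density $\ell_j$, a *test pool* and a *reserve pool*. It supports three operations.

- **Test** a value $v$ for item $i$ (when $j\ge1$). A cell *objects* if it contains $i$ and its counter differs from $v$ by more than $\eta_{j-1}+2\sigma_t$. If $B$ cells of the test pool object, the *hazard* of the test is $h=2^Be^{-\ell_j/4}$. The test alarms with probability $1-e^{-h}$, using a fresh coin, and is otherwise silent.
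- **Adopt** $i$. Discard the cells containing $i$ from the test pool. Move the remaining reserve cells containing $i$ into a private set for $i$.
- **Read** an adopted $i$. Take the median of its private counters ($0$ if there are none), round it to the nearest multiple of $\sigma_t$, and start or restart the checker's own tracker for $i$ from this value.

Each scale has a level-0 checker, replaced after every query of that scale. For $1\le j\le J$, cut the positions $1,\dots,P$ into $2^{J-j}$ *bands* of $2^{j-1}$ consecutive positions. Each band has a level-$j$ checker, replaced whenever the band's top position is reset. It serves the queries whose heights lie in the band, and is valid for them by Lemma 3(b). The single level-$J$ checker is never replaced.

*Estimation procedure*

At query $t$, the level-0 checker of scale $N_t$ adopts and reads every new candidate $i$, giving $v_0(i)$. Then, for $j=1,\dots,J$, the level-$j$ checker serving $t$ does the following.

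1. It reads again each adopted item whose last reading was at a scale greater than $N_t$.
2. It tests $v_{j-1}(i)$ for each new candidate $i$ that it has not adopted. On an alarm, it adopts and reads $i$.
3. For each new candidate $i$, it sets $v_j(i)$ to its tracker's value if $i$ is adopted, and to $v_{j-1}(i)$ otherwise.

The estimates are $v_J$. The algorithm halts if some checker reaches $\gamma w$ adoptions, or if some pool is drawn with more than twice its expected size.

An adopted item was new when adopted, so Lemma 2 applies to it at all its later readings.

**Theorem 2.** *In the model of Section 2, this summary uses $O(\varepsilon^{-1}L\log^2L+L^2\log L)$ words. With probability at least $1-\delta$, it satisfies (1) for all entries at all queries.*

We prove three lemmas first. In them we ignore the limit on pool sizes, so that a pool has no effect on the run before its first use.

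**Lemma 4.** *A level-$j$ checker serves at most $4^{d_j}$ queries and reads each item at most $d_j$ times. If $j<J$, all its queries are served by one level-$(j+1)$ checker, its parent.*

**Proof.** Level $0$ is immediate, so let $j\ge1$. The last claim holds because the bands are nested and a reset of a position also resets all lower ones.

Let $q_k$ be the largest possible number of queries served by $k$ consecutive positions between resets of the top one. By Lemma 3(c), $q_k+1\le(RL+1)(q_{k-1}+1)$, with $q_0=0$. Hence $q_k\le2^{4gk}$, which equals $4^{d_j}$ for $k=2^{j-1}$.

Let $t<t'$ be consecutive readings of an item. Then $N_{t'}<N_t$, and every query that the checker serves in between has scale at least $N_t$. Put $p=H(t')$, and let $u$ be the value of $b_p$ at $t'$. Since $N_u\le N_{t'}<N_t$, we have $u\ne t$.

If $u>t$, then $H(u)$ exceeds $p$ but is not above the band, because the checker survived. The checker would then have served $u$, a contradiction. So $u<t$. Thus $H(t)\le p$, and $p$ is not reset between the two readings.

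The heights of the readings are therefore non-decreasing. By Lemma 3(c), the scales of readings of equal height are distinct powers of two whose ratios are less than $2^{g+1}$. There are at most $2^{j-1}(g+1)\le d_j$ readings in all. □

A reading is *wrong* if its error exceeds $3\sigma_t$. A test of $v$ at level $j$ is *mistaken* in two cases:

- it is a *false alarm* if it alarms although $|v-a_i(t)|\le\eta_{j-1}$;
- it is a *miss* if it is silent although $|v-a_i(t)|>\eta_j$.

In the first case only noisy cells can object. In the second, every quiet cell objects.

A *family* is a set of level-$j$ checkers whose membership is decided, from the history so far, when each checker is first used. Its pools may be regarded as drawn from a separate independent supply at those moments. A *pair* is a checker in the family together with an item that it tests or adopts.

For the next two lemmas, fix a family that always has at most $Q$ pairs. Write $d=d_j$ and $\ell=\ell_j$. Let $r\ge1$ be an integer with $r\ell\le w$, which implies $r\le\gamma w$.

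**Lemma 5.** *If $V$ is the number of pairs with a wrong reading, then $\mathsf E\binom Vr\le\binom Qr2^{-12dr}$.*

**Proof.** Mark $r$ pairs by their ranks in order of first appearance. For each, specify which reading is its first wrong one, and the results of its earlier readings. A reading that is not wrong is one of at most seven multiples of $\sigma_t$ around $a_i(t)$. By Lemma 4 there are at most $\sum_{k<d}7^k\le7^d$ choices per pair.

Fix such a description. Modify the run by taking those earlier readings from the description, without consulting any cells. If the description is accurate, the modified and true runs coincide.

The private sets of a checker are the restrictions of its reserve pool to disjoint regions, each determined by the past. When a specified wrong reading is due in the modified run, nothing has yet depended on the cells in its region. Given the past, the numbers $B_1$ of noisy and $B_2$ of quiet private cells are therefore independent Poisson variables.

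The mean of $B_1$ is at most $\gamma\ell$. Earlier adoptions remove measure at most $\gamma w\cdot\ell/w$, so the mean of $B_2$ is at least $(1-2\gamma)\ell$. A wrong reading requires $B_1\ge B_2$. By (3) this has probability at most
$$\mathsf E\,2^{B_1-B_2}\le e^{\gamma\ell-(1-2\gamma)\ell/2}\le e^{-\ell/8}=e^{-12d}.$$
So the description is accurate with probability at most $e^{-12dr}$. Summing over descriptions proves the lemma, since $7e^{-12}<2^{-12}$. □

Tests are harder to analyze, because one cell may take part in silent tests of many items. Let $\mathcal E$ be the event that, in every checker, the hazards of the silent tests sum to at most $4\gamma w$.

**Lemma 6.** *We have $\Pr[\neg\mathcal E]\le TJe^{-\gamma w}$. If $V$ is the number of pairs with a mistaken test, then*
$$\mathsf E\left[\binom Vr\mathbf 1_{\mathcal E}\right]\le\binom Qr2^{-12dr}.$$

**Proof.** For one checker, multiply a running product by $e^{h/2}$ at each silent test and by $1/2$ at each alarm. With $x=e^{-h/2}$, the expected factor is $x+(1-x^2)/2\le1$, so the product is a supermartingale. There are at most $\gamma w$ alarms. By Markov's inequality, the silent hazards exceed $4\gamma w$ with probability at most $e^{-2\gamma w}2^{\gamma w}\le e^{-\gamma w}$. At most $TJ$ checkers perform tests, which proves the first claim.

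*Descriptions.* Fix all randomness except the family's test pools and test coins. These pools form one Poisson process $\Pi$ on disjoint copies of $\Omega$. The run is now determined by the sequence $\pi$ of outcomes of the family's tests. In particular, $\pi$ determines the region that each test counts: the objecting cells that contain no previously adopted item.

Mark $r$ pairs by rank. For each, specify a mistaken test and the test, if any, that alarms. By Lemma 4 there are at most $4^d(4^d+1)\le32^d$ choices per pair. Since $32e^{-12}<2^{-12}$, it suffices to show that, for a fixed description,

$$\Pr[\text{the description is accurate, and }\mathcal E]\le e^{-r\ell/8}. \tag{4}$$

Let $\pi$ be a sequence for which the description is accurate. Then
$$\Pr[\pi\mid\Pi]=A(\Pi)\,e^{-G(\Pi)}\,F(\Pi).$$
Here $A$ is the product of $1-e^{-h}$ over the alarms of unmarked pairs, $G$ is the sum of hazards over the silent tests of unmarked pairs, and $F$ is the product of the outcome probabilities of the tests of marked pairs.

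Consider the modified run in which the tests of marked pairs take their outcomes from the description. It produces $\pi$ with probability $\mathsf E[Ae^{-G}]$. Hence

$$\sum_\pi\mathsf E[Ae^{-G}]\le1, \tag{5}$$

where the sum is over the sequences for which the description is accurate.

*A region for each mistake.* Fix such a $\pi$. For the $k$th marked pair, define a region $D_k$ in its checker's copy of $\Omega$.

- For a false alarm, $D_k$ is the region counted by that test. Then $\mu(D_k)\le\gamma\ell$. Since $1-e^{-h}\le h$, the test's factor in $F$ is at most $e^{-\ell/4}2^{\Pi(D_k)}$.
- For a miss, $D_k$ consists of the cells that are quiet for the item at that test and contain no other item that is marked, or ever adopted, in that checker. Then $\mu(D_k)\ge(1-\gamma)\ell-(r+\gamma w)\ell/w\ge(1-3\gamma)\ell$. The test counts all of $D_k$. Since $e^{-h}\le1/h$, its factor in $F$ is at most $e^{\ell/4}2^{-\Pi(D_k)}$.

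By (3), each of these bounds has expectation at most $e^{-\ell/5}$.

The regions counted by different alarms are disjoint, because an adoption discards all cells of its item. The region of a miss avoids all cells of other marked or adopted items. So the $D_k$ are pairwise disjoint, and none meets the region of an unmarked alarm.

Write $\Pi=X+Y$, where $Y$ is the part inside $\bigcup_kD_k$. Then $X$ and $Y$ are independent, $A(\Pi)=A(X)$, and $G(\Pi)\ge G(X)$. Call $X$ *light* if each checker contributes at most $4\gamma w$ to $G(X)$. If $\pi$ and $\mathcal E$ both occur, then $X$ is light. Bounding the other factors of $F$ by $1$ and averaging over $Y$ gives

$$\Pr[\pi,\mathcal E]\le e^{-r\ell/5}\,\mathsf E_X\!\left[\mathbf 1_{\rm light}\,A(X)e^{-G(X)}\right]. \tag{6}$$

*Putting the cells back.* Consider a silent test of an unmarked pair in a checker $c$ with $r_c$ marked items. A cell of $\bigcup_kD_k$ counted by this test contains both the tested item and a marked item. Such cells have measure at most $r_c\ell/w\le1$. By (3), adding $Y$ multiplies the test's hazard in expectation by at most $e^{r_c\ell/w}\le1+2r_c\ell/w$. So for light $X$,
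$$\mathsf E_YG(X+Y)\le G(X)+\sum_c4\gamma w\cdot\frac{2r_c\ell}{w}=G(X)+\frac{r\ell}{16}.$$
Jensen's inequality now gives $e^{-G(X)}\le e^{r\ell/16}\,\mathsf E_Ye^{-G(X+Y)}$. Substituting into (6), and using $1/5-1/16>1/8$, we obtain
$$\Pr[\pi,\mathcal E]\le e^{-r\ell/8}\,\mathsf E[Ae^{-G}].$$
Summing over $\pi$ and applying (5) proves (4). □

**Proof of Theorem 2.** The level-0 checkers take $O(Lwg)$ words. Each other level takes $O(2^{J-j}wd_j)=O(wL)$. The total is $O(wL\log L)$, and $w=O(\varepsilon^{-1}\log L+L)$. This gives the space bound.

Suppose a level-$j$ checker has had no miss and no wrong reading on a new candidate $i$. Then

$$|v_j(i)-a_i(t)|\le\eta_j. \tag{7}$$

Indeed, if $i$ is adopted, its last reading was at a scale at most $N_t$, so its tracker has error at most $3\sigma_t\le\eta_j$. Otherwise its test was silent and was not a miss.

*Too many adoptions.* Suppose a checker of level $j+1$ reaches $\gamma w$ adoptions. This cannot happen at level $0$, by Lemma 1. By (7), each adoption stems from a false alarm of this checker, or from a miss or wrong reading on the same item by one of its children. So one of three counts is at least $\kappa=\gamma w/4$:

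- the checker's own pairs with a mistaken test;
- its children's pairs with a mistaken test;
- its children's pairs with a wrong reading.

Identify the checker by its level and the query at which it is first used. The checker alone is a family, and so are its children. By Lemma 4, each of these families has at most $Q=\gamma w\,16^d$ pairs, where $d$ is the parameter of the family's own level.

Take $r=d_J/d$. Then $r\ell=96d_J\le w$ and $r\le\kappa/2$. By Lemmas 5 and 6 and Markov's inequality, each count $V$ satisfies
$$\Pr[V\ge\kappa,\ \mathcal E]\le\frac{\binom Qr}{\binom\kappa r}2^{-12dr}\le\left(8\cdot16^d\cdot2^{-12d}\right)^r\le2^{-6d_J}\le2^{-12L}.$$
Over all checkers, these events have total probability at most $3TJ2^{-12L}$.

*The top level.* Apply Lemmas 5 and 6 to the level-$J$ checker, with $r=1$ and $Q=n$. The probability that $\mathcal E$ holds and this checker ever makes a mistaken test or a wrong reading is at most $2n2^{-24L}$. If it makes neither, (7) shows that every new candidate is estimated within $\eta_J$, as Section 3.1 requires.

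*Remaining events.* By Lemma 6, $\Pr[\neg\mathcal E]\le TJe^{-16L}$. At most $6L(T+1)$ pools are drawn, and each exceeds twice its expected size with probability at most $e^{-w/3}$. There are at most $2^{2L}$ tests, so rounding each coin's bias to within $2^{-6L}$ changes the outcome with probability at most $2^{-4L}$. Together with Lemma 1, all these probabilities sum to less than $2^{-L}\le\delta$. □

### 4.3. The combined bound

**Theorem 3.** *Let an adaptive adversary make integer updates to a vector with $\boldsymbol a\ge0$ and $\|\boldsymbol a\|_1\le M$ throughout, and make at most $T$ queries, where $M$ and $T$ are known. With $L=\lceil\log(nMT/\delta)\rceil$, there is a summary of*
$$O\!\left(\frac L\varepsilon\,\min\left\{\log\frac L\varepsilon,\ \log^2L\right\}\right)$$
*words that, with probability at least $1-\delta$, satisfies $a_i\le\hat a_i\le a_i+\varepsilon\|\boldsymbol a\|_1$ for every $i$ at every query.*

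**Proof.** Theorem 1 gives the first bound. It also gives the second when $\varepsilon\ge1/L$. When $\varepsilon<1/L$, the term $L^2\log L$ in Theorem 2 is dominated by $\varepsilon^{-1}L\log^2L$. □

For polynomial $M$, $T$ and $1/\delta$, this improves on the deterministic bound of [13] as soon as $1/\varepsilon$ grows faster than $\log\log n$.

## 5. Applications

The reductions from [5] and [13] below carry over to the model of Section 2. When several summaries run together, each regards the others as part of the adversary.

### 5.1. Heavy hitters

For $\phi>\varepsilon$, report the candidates with $\hat a_i\ge\phi\|\boldsymbol a\|_1$. With probability $1-\delta$, every report contains all items with $a_i\ge\phi\|\boldsymbol a\|_1$ and none with $a_i<(\phi-\varepsilon)\|\boldsymbol a\|_1$. The space is that of Theorem 3.

### 5.2. Inner products

Keep summaries of two non-negative vectors $\boldsymbol a$ and $\boldsymbol b$, each with failure probability $\delta/2$. Put $\tilde a_i=\max\{0,\hat a_i-\varepsilon\|\boldsymbol a\|_1\}$, and define $\tilde b_i$ likewise. By (1),
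$$0\le\boldsymbol a\cdot\boldsymbol b-\tilde{\boldsymbol a}\cdot\tilde{\boldsymbol b}=(\boldsymbol a-\tilde{\boldsymbol a})\cdot\boldsymbol b+\tilde{\boldsymbol a}\cdot(\boldsymbol b-\tilde{\boldsymbol b})\le2\varepsilon\|\boldsymbol a\|_1\|\boldsymbol b\|_1.$$
So join sizes can be estimated to this accuracy under adaptive updates, in the same asymptotic space.

## 6. Comparison of techniques

Table 1 lists space bounds when $M$, $T$ and $1/\delta$ are polynomial in $n$. The three earlier adaptive methods also allow negative entries, and those of [4,8] give $L_2$ guarantees.

**Table 1.** Space in words, with constant factors omitted.

| Method | Ref. | Adaptive streams | Space |
|---|---|---|---|
| Count-min | [5] | No | $\varepsilon^{-1}\log n$ |
| Incoherent matrices | [13] | Yes | $\varepsilon^{-2}\min\{\log n,(\log n/\log(1/\varepsilon))^2\}$ |
| Differential privacy | [4,9] | Yes | Grows as $\sqrt T$ |
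| Estimator, corrector and learner | [8] | Yes | $\mathrm{poly}(1/\varepsilon,\log n)$ |
| Theorem 3 | This paper | Yes | $\varepsilon^{-1}\log n\,(\log\log n)^2$ |

Several ingredients come from earlier work.

- The filter is that of Li, Nakos and Woodruff [12]. Counting an item exactly once a filter has flagged it appears in Estan and Varghese [6].
- Discarding a sketch after use, and taking a union bound over descriptions of a run, are the sketch switching and computation paths methods of Ben-Eliezer et al. [1].
- Sketching the change since a checkpoint appears in [8,14]. The closest work is [8], where sketches started in mid-stream form a tree and older ones correct the answers of younger ones.
- Independent buckets that are retired individually were used by Cohen et al. [4], building on the sparse vector technique of Kaplan, Mansour and Stemmer [11].

Three further elements keep the overhead small. The filter and trackers stop errors from accumulating across restarts. The schedule lets all scales share $O(L/g)$ positions. Finally, the checks double in size from level to level, so only the last must succeed with high probability. The tree argument of Theorem 1 and Lemma 6 control the failures of the others.

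## 7. Conclusions

For non-negative turnstile streams with polynomially bounded parameters, the accuracy of the count-min sketch can be maintained against an adaptive adversary at a cost of $O((\log\log n)^2)$ in space. We do not know whether any overhead is necessary. It also remains open whether the space bound of Theorem 3 can be achieved with polylogarithmic update time for every $\varepsilon$, or for vectors with negative entries.
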